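# Critical apertures of Bishop-Phelps cones and stability of minimal points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask for which values of $\alpha\in(0,1)$ the minimal points of a closed set $A$ in a Banach space $Y$ can be unstable with respect to the Bishop-Phelps cone $\{f\ge\alpha\|\cdot\|\}$. Here $\|f\|=1$ and $f$ is bounded below on $A$. We call such values critical apertures. If $A$ is separable there are at most countably many of them, with no compactness or convexity assumption (Theorem 2.3). If $\dim Y=\infty$, the possible sets of critical apertures are exactly the sets of cardinality at most the density of $Y$ (Theorem 3.1).

For convex sets there are none in reflexive spaces. In every nonreflexive space each countable set is the set of critical apertures of some convex body, and in $\ell_\infty$ every subset of $(0,1)$ is (Theorem 3.2). In $c_0([0,1])$ the convex bodies which are unstable for all Bishop-Phelps cones at once are dense among convex bodies (Corollary 4.1). For bounded closed sets we also give a dimension-free square-root estimate, valid for most apertures, for the infimum of a Lipschitz function over the minimal set (Theorem 2.4).

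**Key-words:** minimal points, lower continuity, Bishop-Phelps cones, super efficiency, reflexivity

## 1 Introduction

Let $Y$ be a real Banach space with closed unit ball $B$, and fix $f\in Y^*$ with $\|f\|=1$. For $0<\alpha<1$ the Bishop-Phelps cone of **aperture** $\alpha$ is
$$\mathcal K_\alpha=\{y\in Y\mid f(y)\ge\alpha\|y\|\}.$$
It widens as $\alpha$ decreases. A set $A\subset Y$ is **admissible** if it is nonempty and closed and $\inf f(A)>-\infty$. Its set of **minimal points** is
$$M_\alpha(A)=\{a\in A\mid A\cap(a-\mathcal K_\alpha)=\{a\}\}.$$
These sets increase with $\alpha$. Phelps' theorem [12] states that $A\subset M_\alpha(A)+\mathcal K_\alpha$ for every admissible $A$.

A **perturbation** of $A$ is a closed-valued multifunction $\Gamma$ from a topological space to $Y$, with $\Gamma(u_0)=A$, which is lower continuous and upper Hausdorff continuous at $u_0$. That is, as $u\to u_0$,
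$$\operatorname{dist}(a,\Gamma(u))\to0\ \text{ for each }a\in A,\qquad \sup_{y\in\Gamma(u)}\operatorname{dist}(y,A)\to0 .$$
If $A$ is admissible, so is $\Gamma(u)$ for $u$ near $u_0$. A point $a\in M_\alpha(A)$ is **$\alpha$-stable** if $\operatorname{dist}(a,M_\alpha(\Gamma(u)))\to0$ for every perturbation. The aperture $\alpha$ is **critical** for $A$ if some point of $M_\alpha(A)$ is not $\alpha$-stable. We denote the set of critical apertures by $Cr(A)$, or by $Cr_f(A)$ when $f$ varies.

Attouch and Riahi [2] obtained lower continuity of minimal points under Painlevé-Kuratowski convergence and a compactness assumption. Attouch and Beer [1] treated epigraphs of convex functions. Bednarczuk [3] replaced compactness by a density condition which compares $\mathcal K_\alpha$ with the cones $\mathcal K_\beta$, $\beta<\alpha$. The density theorems available for checking such conditions again use some form of compactness [4, 8, 11].

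Here we leave $A$ arbitrary and ask **which subsets of $(0,1)$ have the form $Cr(A)$**. To our knowledge this has not been considered before. We answer it for closed sets in all Banach spaces. For convex sets we answer it in all separable spaces and in several nonseparable classes; Section 5 says what remains open.

A **convex body** is a closed bounded convex set with nonempty interior. We write $d_H$ for the Hausdorff distance, $\mathfrak c$ for the continuum, and $\operatorname{dens}$ for the density character, taken to be at least $\aleph_0$. The **slope** of $A$ at $a\in A$ is
$$s(a)=\sup_{b\in A\setminus\{a\}}\frac{(f(a)-f(b))^+}{\|a-b\|}\in[0,1],$$
with $\sup\emptyset=0$. Directly from the definitions,
$$s(a)<\alpha\ \Longrightarrow\ a\in M_\alpha(A)\ \Longrightarrow\ s(a)\le\alpha. \tag{1}$$

We shall need a comparison between two apertures, in the spirit of [2, 3].

**Lemma 1.1** *Let $A,A'$ be admissible, $0<\beta<\alpha<1$ and $a\in M_\beta(A)$. If $\operatorname{dist}(a,A')<\delta$ and $\operatorname{dist}(y,A)<\delta$ for all $y\in A'$, then*
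$$\operatorname{dist}(a,M_\alpha(A'))\le\frac{4\delta}{\alpha-\beta}.$$

**Proof.** Take $b\in A'$ with $\|a-b\|<\delta$. Then take $c\in M_\alpha(A')\cap(b-\mathcal K_\alpha)$ and $d\in A$ with $\|c-d\|<\delta$. We have
$$\alpha\|b-c\|\le f(b-c)\le f(a-d)+2\delta\le\beta\|b-c\|+2(1+\beta)\delta .$$
Hence $\|a-c\|\le(2+\alpha+\beta)\delta/(\alpha-\beta)$. □

## 2 Basic results

Our starting point is the following result of Bednarczuk [3, Theorem 3.4], which also follows from Lemma 1.1.

**Theorem 2.1** *Let $A$ be admissible. Every point of $M_\alpha(A)$ which lies in the closure of $\bigcup_{\beta<\alpha}M_\beta(A)$ is $\alpha$-stable.*

By (1), this union equals $\{s<\alpha\}$. To compute $Cr(A)$ we need the converse, which is obtained by stretching $A$ in one direction.

**Theorem 2.2** *Let $A$ be admissible. Then $\alpha\in Cr(A)$ if and only if*
$$\text{there is } a\in M_\alpha(A) \text{ such that } s\ge\alpha \text{ on a neighbourhood of } a \text{ in } A. \tag{2}$$
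*In this case $s(a)=\alpha$. If $A$ is bounded, the instability is exhibited by linear images of $A$.*

**Proof.** By Theorem 2.1 and (1), it is enough to show that every $\alpha$-stable point $a$ lies in the closure of $\{s<\alpha\}$. Choose $e$ with $f(e)=1$ and $\alpha\|e\|<1$, and a number $m>f(a)$. For $t\ge0$ put
$$L_ty=y+t\min\{f(y),m\}\,e .$$
Each $L_t$ is a homeomorphism of $Y$, and $L_t$ tends to the identity uniformly on $A$ as $t\to0$. Thus $t\mapsto L_tA$ is a perturbation. By stability there are $b_t\in A$ with $b_t\to a$ and $L_tb_t\in M_\alpha(L_tA)$.

Let $t>0$ be so small that $f(b_t)<m$. Suppose that $b\in A$ and that $v=b_t-b$ satisfies $f(v)>0$. Then $L_tb_t-L_tb=v+tf(v)e$ is not in $\mathcal K_\alpha$, so
$$(1+t)f(v)<\alpha\|v\|+\alpha t\|e\|f(v).$$
Therefore $s(b_t)\le\alpha/(1+t(1-\alpha\|e\|))<\alpha$.

For bounded $A$ we may take $m>\sup f(A)$, and then $L_t$ agrees on $A$ with a linear map. □

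Critical apertures are thus local minimum values of $s$, and the classical count of such values applies.

**Theorem 2.3** *For every admissible $A$ we have $|Cr(A)|\le\operatorname{dens}A$. In particular, if $A$ is separable, then for all but countably many $\alpha$ the multifunction $u\mapsto M_\alpha(\Gamma(u))$ is lower continuous at $u_0$ for every perturbation $\Gamma$.*

*If $A$ is separable and bounded, all pairs $(f,\alpha)$ with $\alpha\in Cr_f(A)$ lie on the graphs of countably many 1-Lipschitz functions on the unit sphere of $Y^*$.*

**Proof.** Let $\mathcal V$ be a base of nonempty open sets of $A$ with $|\mathcal V|\le\operatorname{dens}A$. By Theorem 2.2, every critical aperture equals $\inf_Vs$ for some $V\in\mathcal V$. Each $s(a)$ is a 1-Lipschitz function of $f$, hence so is $\inf_Vs$. □

For comparison we record the cases covered by the usual compactness argument (cf. [4] and [3, Theorem 4.2]).

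**Proposition 2.1** *Let $A$ be admissible. If $\dim Y<\infty$, or if $Y$ is reflexive and $A$ is convex, then $Cr(A)=\emptyset$.*

**Proof.** Suppose that $a\in M_\alpha(A)$ and $s\ge\alpha$ on $A\cap(a+rB)$. Take $\beta_n\uparrow\alpha$ and $b_n\in M_{\beta_n}(A)\cap(a-\mathcal K_{\beta_n})$. By (1), $\|a-b_n\|>r$, so $f(a-b_n)\ge\beta_1r$. Since $\inf f(A)>-\infty$, the sequence $(b_n)$ is bounded. In both cases it has a weak cluster point $b\in A$. Then $a-b\in\bigcap_n\mathcal K_{\beta_n}=\mathcal K_\alpha$ and $f(a-b)>0$, contradicting minimality. □

We end this section with a quantitative version of Theorem 2.3, which does not need separability. For $\varphi:Y\to\mathbb R$ put
$$v_\alpha(A)=\inf\{\varphi(y)\mid y\in M_\alpha(A)\}.$$
For instance, $\varphi=\|\cdot-y_0\|$ gives the distance from $y_0$ to the minimal set. The proof uses monotonicity in a parameter, as in Struwe's method [13].

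**Theorem 2.4** *Let $A$ be closed with diameter $D\in(0,\infty)$, let $\varphi$ be 1-Lipschitz, and let $0<\varepsilon<1$. There is a set $E\subset(0,1)$ of measure at most $\varepsilon$, depending on $A$ and $\varphi$, such that*
$$|v_\alpha(A')-v_\alpha(A)|\le8\sqrt{D\,d_H(A,A')/\varepsilon}$$
*for all $\alpha\in(0,1)\setminus E$ and all nonempty closed $A'$ with $d_H(A,A')\le D$.*

**Proof.** The function $w(\alpha)=v_\alpha(A)$ is nonincreasing and has oscillation at most $D$. Put $\lambda=4D/\varepsilon$. Let $G$ be the union of all intervals $(\beta,\gamma)$, $0<\beta<\gamma<1$, with $w(\beta)-w(\gamma)>\lambda(\gamma-\beta)$.

A minimal finite cover of a compact subset of $G$ by such intervals splits into two disjoint families. Each has total length at most $D/\lambda$, so $G$ has measure at most $\varepsilon/2$. Let $E$ consist of $G$, the endpoints in $(0,1)$ of its components, and $(0,\varepsilon/4]\cup[1-\varepsilon/4,1)$. For $\alpha\notin E$ we have $|w(\beta)-w(\alpha)|\le\lambda|\beta-\alpha|$ for all $\beta\in(0,1)$.

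Let $\delta=d_H(A,A')>0$. If $\delta\le\varepsilon D/16$, then $\eta=\sqrt{\varepsilon\delta/D}\le\varepsilon/4$. Apply Lemma 1.1 in both directions, with numbers decreasing to $\delta$. This gives
$$w(\alpha+\eta)-4\delta/\eta\le v_\alpha(A')\le w(\alpha-\eta)+4\delta/\eta .$$
The error is therefore at most $\lambda\eta+4\delta/\eta=8\sqrt{D\delta/\varepsilon}$. If $\delta>\varepsilon D/16$, the trivial bound $D+\delta\le2D$ suffices. □

**Remark 2.1** The constant 8 cannot be replaced by a number less than 1, even for plane convex sets. Take the maximum norm on $\mathbb R^2$, $f(x,y)=y$, $\varphi(x,y)=-x$, $\varepsilon\le1/2$ and
$$A=\{0\le x\le1,\ \varepsilon x^2\le y\le1\},$$
so that $D=1$. For every $\alpha\in(0,2\varepsilon)$, the set $M_\alpha(A)$ is the lower arc over $[0,x_0]$, where $x_0=\alpha/(2\varepsilon)$. For small $h$, cut $A$ along the chord over $[x_0-h,x_0+h]$, which has slope $\alpha$. This moves $A$ by at most $\varepsilon h^2$ and raises $v_\alpha$ by $h$.

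## 3 Applications to infinite-dimensional spaces

Theorem 2.3 is the only restriction on critical apertures of closed sets. Throughout this section $X=\ker f$.

**Theorem 3.1** *Let $\dim Y=\infty$ and $S\subset(0,1)$. There is an admissible set $A$ with $Cr(A)=S$ if and only if $|S|\le\operatorname{dens}Y$. The set $A$ can be taken bounded.*

**Proof.** Necessity follows from Theorem 2.3. For $S=\emptyset$ take a singleton. Otherwise, Riesz's lemma and transfinite induction give unit vectors $u_\alpha\in X$, $\alpha\in S$, at mutual distances at least $1/2$. Fix also unit vectors $x_n\in X$ with no convergent subsequence.

For $\alpha\in S$ choose $e_\alpha$ with $f(e_\alpha)=1$ and $\|e_\alpha\|<1/\alpha$. Choose $t_{\alpha n}>0$ so that $w_{\alpha n}=e_\alpha+t_{\alpha n}x_n$ has norm $(1+1/n)/\alpha$. For fixed $\alpha$ the numbers $t_{\alpha n}$ stay away from $0$ and $\infty$, so $(w_{\alpha n})_n$ has no convergent subsequence. Put
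$$a_\alpha=u_\alpha+\tfrac{\alpha}{20}e_\alpha,\qquad A_\alpha=\{a_\alpha\}\cup\{a_\alpha-\tfrac\alpha{20}w_{\alpha n}\mid n\ge1\},\qquad A=\bigcup_{\alpha\in S}A_\alpha .$$
The closed sets $A_\alpha\subset u_\alpha+\frac3{20}B$ are at mutual distances at least $1/5$. Hence $A$ is closed and bounded.

We have $f\ge0$ on $A$. All points other than the $a_\alpha$ lie in $X$, so they have slope $0$. Each $a_\alpha$ is isolated. The quotients defining $s(a_\alpha)$ equal $\alpha/(1+1/n)$ within $A_\alpha$, and are at most $\alpha/4$ outside it. Thus $a_\alpha\in M_\alpha(A)$ and $s(a_\alpha)=\alpha$. By Theorem 2.2, $Cr(A)=S$. □

### 3.1 Convex sets

The convex case is more delicate. The sources of instability can no longer be placed far apart, and the faces joining them must not create new critical apertures.

**Definition 3.1** A functional $p\in Y^*$ is **$\alpha$-tangent** if $p>0$ on $\mathcal K_\alpha\setminus\{0\}$ and
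$$\sup\{f(v)\mid v\in\ker p,\ \|v\|=1\}=\alpha .$$

Such a functional defines an unbounded base of $\mathcal K_\alpha$. The link between unbounded bases and nonreflexivity was studied by Casini and Miglierina [5]. In [6, Example 3.4] an unbounded base of $\ell_1^+$ yields a maximal point which is not strictly maximal.

We need tangent functionals with a prescribed restriction to a subspace. We use James' theorem [9]: a closed bounded convex set on which every continuous linear functional attains its supremum is weakly compact. We apply it after a change of base, a device related to one of Moors [10].

**Lemma 3.1** *Let $Z\subset X$ be a closed subspace with $Y/Z$ nonreflexive. For every $g\in Y^*$ and $\alpha\in(0,1)$ there is an $\alpha$-tangent $p$ with $p|_Z=g|_Z$.*

**Proof.** After adding a multiple of $f$ to $g$, we may assume that $g(k)\ge\|k\|$ on $\mathcal K_\alpha$. The convex set $C=\{k\in\mathcal K_\alpha\mid g(k)\le1\}$ is bounded and has nonempty interior. So the closure of its image in $Y/Z$ is not weakly compact. By James' theorem, some $h\in Z^\perp$ does not attain its supremum on $C$. Since $0\in C$, this supremum is positive, and we scale it to be $1$.

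Put $p=g-h$. Then $p(k)>0$ whenever $k\in\mathcal K_\alpha$ and $g(k)=1$. Hence $p>0$ on $\mathcal K_\alpha\setminus\{0\}$, and $f(v)<\alpha$ for all unit vectors $v\in\ker p$.

Take $k_n\in C$ with $h(k_n)\to1$. Their norms stay away from $0$, and $0\le p(k_n)\le1-h(k_n)\to0$. Thus $\operatorname{dist}(k_n/\|k_n\|,\ker p)\to0$, so the supremum in Definition 3.1 is at least $\alpha$. □

Let $\operatorname{dens}^*Y$ be the least cardinality of a subset of $Y^*$ which separates the points of $Y$.

**Lemma 3.2** *Let $Y$ be nonreflexive and $\kappa$ an infinite cardinal. Suppose that $\kappa\le\operatorname{dens}^*Y$, or that $\kappa\le\mathfrak c$ and $Y$ contains a copy of $\ell_1(\mathfrak c)$. Then there is a biorthogonal system $(z_\xi,g_\xi)_{\xi<\kappa}$ in $X\times Y^*$ such that $Y/Z$ is nonreflexive, where $Z=\overline{\operatorname{span}}\{z_\xi\}$.*

**Proof.** In the second case $X$ also contains a copy of $\ell_1(\mathfrak c)$. Split its unit basis into two sets of cardinality $\mathfrak c$ and take the $z_\xi$ from the first. Then $Y/Z$ contains a copy of $\ell_1$.

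In the first case, the Eberlein-Šmulian theorem gives a bounded sequence $(h_n)$ in $Y^*$ with no weak cluster point. Since $(Y/Z)^*=Z^\perp$, it suffices to place such a sequence in $Z^\perp$.

Let $\kappa$ be uncountable, and suppose that $z_\eta,g_\eta$ are chosen for $\eta<\xi$. The common kernel of $f$, the $h_n$ and these $g_\eta$ is not contained in $\overline{\operatorname{span}}\{z_\eta\mid\eta<\xi\}$. Otherwise fewer than $\kappa$ functionals would separate the points of $Y$. Choose $z_\xi$ in this kernel and outside this span, and choose $g_\xi$ by the Hahn-Banach theorem. In the end all $h_n$ lie in $Z^\perp$.

Let $\kappa=\aleph_0$. After a translation, $0$ is a weak\* cluster point of $(h_n)$. At step $k$, choose $n_k>n_{k-1}$ such that $h_{n_k}$ has norm less than $1/k$ on $F=\operatorname{span}\{z_j\mid j<k\}$. There is then $h_k'\in F^\perp$ with $\|h_k'-h_{n_k}\|<1/k$. Choose $z_k\notin F$ in the common kernel of $f,h_1',\dots,h_k',g_1,\dots,g_{k-1}$, and choose $g_k\in F^\perp$ with $g_k(z_k)=1$. The bounded sequence $(h'_k)$ lies in $Z^\perp$ and has no weak cluster point. □

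We can now prove the main result.

**Theorem 3.2** *Let $Y$ be nonreflexive and $S\subset(0,1)$. Suppose that $|S|\le\operatorname{dens}^*Y$, which holds for every countable $S$, or that $Y$ contains a copy of $\ell_1(\mathfrak c)$. Then there is a convex body $A$ with $Cr(A)=S$.*

**Proof.** We construct a body with a horizontal floor, steep walls, and one small facet of slope $\alpha$ for each $\alpha\in S$.

Lemmas 3.1 and 3.2 give unit vectors $z_\alpha\in X$ and $\alpha$-tangent functionals $p_\alpha$, $\alpha\in S$, with $p_\alpha(z_\alpha)>0$ and $p_\alpha(z_\beta)=0$ for $\beta\ne\alpha$. Scale $p_\alpha$ so that $\|p_\alpha|_X\|=1$, and let $q_\alpha\in Y^*$ be a norm-one extension of $p_\alpha|_X$.

Then $p_\alpha=q_\alpha+\mu_\alpha f$ for some $\mu_\alpha\in\mathbb R$. Evaluating at unit vectors $k\in\mathcal K_\alpha$ with $f(k)\to1$ gives $\mu_\alpha\ge-1$. Hence
$$p_\alpha\ge q_\alpha-f\quad\text{on }Y_+:=\{f\ge0\}. \tag{3}$$

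Put $d_\alpha=q_\alpha(z_\alpha)/2$, and choose $x_\alpha\in X$ with $\|x_\alpha\|<1$ and $q_\alpha(x_\alpha)>1-d_\alpha$. Set
$$c_\alpha=-x_\alpha-z_\alpha,\quad r_\alpha=\tfrac15(1-\|x_\alpha\|),\quad\varepsilon_\alpha=\min\{\alpha,d_\alpha/5\},\quad t_\alpha=\tfrac12\varepsilon_\alpha r_\alpha .$$
Define closed convex sets
$$\begin{aligned}
W_0&=\{y\mid \|y\|+2f(y)\le3\},\\
W_\alpha&=\{y\mid q_\alpha(y-c_\alpha)\ge4f(y)+\varepsilon_\alpha\|y-c_\alpha\|\},\\
H_\alpha&=\{y\mid p_\alpha(y-c_\alpha)\ge t_\alpha\},\\
A&=Y_+\cap W_0\cap\bigcap_{\alpha\in S}(W_\alpha\cap H_\alpha).
\end{aligned}$$
Clearly $A\subset3B$. We also put
$$B_\alpha=c_\alpha+r_\alpha B,\qquad T_\alpha=\{y\in Y_+\cap W_\alpha\mid p_\alpha(y-c_\alpha)\le t_\alpha\}.$$

*Step 1. The caps $T_\alpha$ are small and do not interact.* For $y\in T_\alpha$, inequality (3) gives $t_\alpha\ge\varepsilon_\alpha\|y-c_\alpha\|$. Thus
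$$T_\alpha\subset c_\alpha+\tfrac12r_\alpha B. \tag{4}$$

Let $y\in B_\alpha\cap Y_+$. Then $\|y\|+2f(y)\le2+3r_\alpha<3$. For $\beta\ne\alpha$ we have $q_\beta(c_\alpha)\ge-\|x_\alpha\|$ and $-q_\beta(c_\beta)>1+d_\beta$, so
$$q_\beta(y-c_\beta)-4f(y)>-\|x_\alpha\|-5r_\alpha+1+d_\beta=d_\beta .$$
Since $\|y-c_\beta\|\le5$, we get $y\in W_\beta$. By (3), also $p_\beta(y-c_\beta)>d_\beta>t_\beta$. Consequently
$$B_\alpha\cap Y_+\cap W_\alpha\cap H_\alpha\subset A,\qquad B_\alpha\cap T_\beta=\emptyset\quad(\beta\ne\alpha). \tag{5}$$
The same computation gives $\frac15B\cap Y_+\subset A$. So $A$ is a convex body.

*Step 2. Directions of descent.* By the triangle inequality, $W_0-\mathcal K_{1/2}\subset W_0$. Likewise $W_\alpha-k\subset W_\alpha$ whenever
$$4f(k)-q_\alpha(k)\ge\varepsilon_\alpha\|k\| .$$
This holds for $k\in\mathcal K_{1/2}$. It also holds for $k\in\mathcal K_{\alpha/2}\cap\ker p_\alpha$, because then $q_\alpha(k)\le f(k)$ by (3).

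*Step 3. The facets.* Let $F_\alpha=\{a\in A\cap T_\alpha\mid f(a)>0\}$. We first check that $F_\alpha\neq\emptyset$. Since $\|q_\alpha|_X\|=1>\varepsilon_\alpha$, a small displacement of a suitable vector of $X$ gives $w$ with
$$f(w)>0,\qquad q_\alpha(w)>4f(w)+\varepsilon_\alpha\|w\| .$$
By (3), $p_\alpha(w)>0$. The point $c_\alpha+t_\alpha w/p_\alpha(w)$ lies in $T_\alpha\cap H_\alpha$, hence in $F_\alpha$ by (4) and (5).

Let $a\in F_\alpha$. It minimizes $p_\alpha$ over $A$, so $a\in M_\alpha(A)$. Let $v\in\mathcal K_{\alpha/2}\cap\ker p_\alpha$. By Step 2, (4) and (5), $a-\lambda v\in A$ for small $\lambda>0$. Since $p_\alpha$ is $\alpha$-tangent, $s(a)=\alpha$.

*Step 4. The other points.* If $a\in A$ and $f(a)=0$, then $s(a)=0$. Suppose that $a\in A$, $f(a)>0$, and $a$ lies in no $F_\alpha$. Put $\rho=f(a)/5$.

If some $T_\alpha$ meets $a+\rho B$ at a point $y$, then by (4)
$$r_\alpha/2\ge\|y-c_\alpha\|\ge f(y)\ge4\rho .$$
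Hence $a+\rho B\subset B_\alpha$, and by (5) no other cap meets $a+\rho B$. The caps are closed and none contains $a$. So some ball around $a$ lies in $Y_+$ and misses all of them.

For $k\in\mathcal K_{1/2}$ and small $\lambda>0$, the point $a-\lambda k$ lies in this ball. By Step 2 it lies in $W_0$ and in every $W_\alpha$. Being outside $T_\alpha$, it lies in $H_\alpha$. Thus $a-\lambda k\in A$, and therefore $s(a)=1$.

*Step 5. Conclusion.* The slope takes values only in $S\cup\{0,1\}$, so $Cr(A)\subset S$ by Theorem 2.2. Conversely, let $\alpha\in S$ and $a\in F_\alpha$. The points of $A$ near $a$ lie in $B_\alpha$ and satisfy $f>0$. By (5) and Steps 3 and 4, their slope is $\alpha$ or $1$. So (2) holds and $\alpha\in Cr(A)$. □

Weakly compactly generated spaces, and in particular separable spaces, satisfy $\operatorname{dens}^*Y=\operatorname{dens}Y$ when they are infinite-dimensional [7, Chapter 13]. Combining Theorems 2.3 and 3.2 with Proposition 2.1 gives the following classification. It holds for every equivalent norm and every norm-one $f$.

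**Corollary 3.1** *The sets $Cr(A)$, where $A$ ranges over the convex bodies in $Y$, are exactly:*

*(i) the empty set, if $Y$ is reflexive;*

*(ii) the at most countable subsets of $(0,1)$, if $Y$ is separable and nonreflexive;*

*(iii) the subsets of cardinality at most $\operatorname{dens}Y$, if $Y$ is weakly compactly generated and nonreflexive;*

*(iv) all subsets of $(0,1)$, if $Y$ contains $\ell_1(\mathfrak c)$, for example if $Y=\ell_\infty$ or $L_\infty[0,1]$.*

*In particular, $Y$ is reflexive if and only if no convex body in $Y$ has a critical aperture.*

## 4 Density problems

A point $a\in A$ is **super efficient** for $\mathcal K_\alpha$ if $\operatorname{cl}\operatorname{cone}(A-a)\cap(B-\mathcal K_\alpha)$ is bounded. Borwein and Zhuang [4] proved, under weak compactness assumptions, that these points are dense in the minimal set. For Bishop-Phelps cones, the preceding results describe how their theorem fails without such assumptions.

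**Proposition 4.1** *Let $A$ be admissible. The super efficient points for $\mathcal K_\alpha$ are dense in $M_\alpha(A)$ if and only if $\alpha\notin Cr(A)$. For separable $A$ they are therefore dense for all but countably many $\alpha$.*

**Proof.** By Theorem 2.2, it is enough to show that $a$ is super efficient exactly when $s(a)<\alpha$.

If $y=b-k\in\operatorname{cl}\operatorname{cone}(A-a)$ with $b\in B$ and $k\in\mathcal K_\alpha$, then
$$\alpha(\|y\|-1)\le f(k)\le1+s(a)\|y\| .$$
This bounds $\|y\|$ when $s(a)<\alpha$.

Let $s(a)\ge\alpha$, and take a unit vector $e$ with $f(e)>\alpha$. For each large $t$ there is a unit vector $v\in\operatorname{cone}(a-A)$ with $f(v)>\alpha-(f(e)-\alpha)/t$. Then $tv+e\in\mathcal K_\alpha$. So $-tv\in B-\mathcal K_\alpha$, and this vector has norm $t$. □

One might hope to restore density and stability by changing $f$ as well as $\alpha$. In nonseparable spaces even this can be impossible.

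**Theorem 4.1** *Let $Y$ be nonreflexive, and let $J:\ell_2(I)\to Y$ be a bounded injective operator, where $I$ is infinite. Let $\mathcal F$ be a set of at most $|I|$ pairs $(f,\alpha)$ with $\|f\|=1$ and $0<\alpha<1$. Then every convex body in $Y$ is a Hausdorff limit of convex bodies $A$ such that $\alpha\in Cr_f(A)$ for all $(f,\alpha)\in\mathcal F$.*

**Proof.** Enumerate $\mathcal F$ as $(f_\xi,\alpha_\xi)$, $\xi<|\mathcal F|$. We first choose functionals $p_\xi$ by induction. Take a unit vector $h_\xi\in\ell_2(I)$ orthogonal to $J^*f_\xi$ and to all $J^*p_\eta$, $\eta<\xi$. Apply Lemma 3.1 to $f_\xi$ and $Z=\mathbb RJh_\xi$. It gives $p_\xi$, which is $\alpha_\xi$-tangent for $f_\xi$, with $p_\xi(Jh_\xi)>0$. Scale it so that $\|J^*p_\xi\|=1$.

The sets $\Lambda_n=\{\xi\mid p_\xi(Jh_\xi)\ge1/n\}$ increase and exhaust the indices. For $\eta<\xi$ in $\Lambda_n$, pairing with $h_\xi$ shows that $\|J^*p_\xi-J^*p_\eta\|\ge1/n$. So the vectors $u_\xi=-JJ^*p_\xi$ satisfy $\|u_\xi\|\le\|J\|$ and
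$$p_\xi(u_\xi)=-1,\qquad p_\xi(u_\eta)\ge-1+\frac1{2n^2}\quad(\xi\ne\eta\text{ in }\Lambda_n). \tag{6}$$

Call a translate of $r(B\cap\ker p_\xi)$, $r>0$, a $\xi$-disc. Let $A_0$ be a convex body, let $\varepsilon_n>0$ be summable, and put $\Lambda_0=\emptyset$. We construct convex bodies $A_n$ and, for $\xi\in\Lambda_n$, $\xi$-discs $\Delta_\xi^n\subset A_n$ on which $p_\xi$ equals $\inf p_\xi(A_n)$.

Suppose that $A_{n-1}$ is constructed. For $\xi\in\Lambda_n\setminus\Lambda_{n-1}$ choose a $\xi$-disc $\Delta_\xi^{n-1}\subset A_{n-1}$, centred at an interior point, on which
$$p_\xi<\inf p_\xi(A_{n-1})+\frac{\varepsilon_n}{2n^2}.$$
The discs already constructed satisfy this inequality too. For $\xi\in\Lambda_n$ put $\Delta_\xi^n=\Delta^{n-1}_\xi+\varepsilon_nu_\xi$. By (6), the value of $p_\xi$ on $\Delta_\xi^n$ is smaller than its values on $A_{n-1}$ and on all the other discs $\Delta_\eta^n$. So we may take for $A_n$ the closed convex hull of $A_{n-1}$ and these discs.

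The set $A=\operatorname{cl}\bigcup_nA_n$ is a convex body with $d_H(A,A_0)\le\|J\|\sum\varepsilon_n$, and this bound can be made arbitrarily small. The discs $\Delta_\xi^n$ converge to a $\xi$-disc $\Delta_\xi\subset A$ of the same radius, on which $p_\xi$ equals $\inf p_\xi(A)$.

Let $a$ be the centre of $\Delta_\xi$. It is minimal for the cone given by $(f_\xi,\alpha_\xi)$. Joining $\Delta_\xi$ to an interior point of $A$ shows that, near $a$, the body $A$ coincides with the half-space $\{p_\xi\ge p_\xi(a)\}$. Every point of $A$ near $a$ can therefore be moved within $A$ in all directions of $\ker p_\xi$. Its slope for $f_\xi$ is thus at least $\alpha_\xi$, and (2) holds. □

For countable $I$, such an operator $J$ exists in every nonreflexive space. For $Y=c_0([0,1])$ we can take the inclusion of $\ell_2([0,1])$. Since this space has only $\mathfrak c$ continuous linear functionals, $\mathcal F$ may contain all pairs.

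**Corollary 4.1** *Let $Y=c_0([0,1])$, with any equivalent norm. The convex bodies $A$ with $Cr_f(A)=(0,1)$ for every norm-one $f$ are dense among all convex bodies. For these bodies, lower continuity of the minimal set and density of the super efficient points fail for every Bishop-Phelps cone $\{f\ge\alpha\|\cdot\|\}$ with $\|f\|=1$ and $0<\alpha<1$.*

## 5 Concluding remarks

Let $Y=Y_0\times\mathbb R$ carry the maximum norm, let $f(x,t)=t$, and let $A$ be the epigraph of a proper lower semicontinuous function which is bounded below. Then $M_\alpha(A)$ corresponds to the set of $\alpha$-extremal points of Ekeland's principle studied in [1, 2]. For separable $Y_0$, Theorem 2.3 shows that these points are stable under our perturbations for all but countably many $\alpha\in(0,1)$.

By Corollary 3.1(iii), the existence of a convex body in $c_0(\omega_1)$ for which every aperture is critical is equivalent to the continuum hypothesis.

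The classification for convex sets remains incomplete in one case: nonreflexive spaces which do not contain $\ell_1(\mathfrak c)$ and satisfy $\operatorname{dens}^*Y<\min\{\operatorname{dens}Y,\mathfrak c\}$. We do not know whether the bound of Theorem 2.3 is attained by convex sets in all such spaces.
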